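\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newcommand\R{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\len}{\mathcal{H}^1}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\res}{\mathbin{\llcorner}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Critical points of the average distance functional]{Necessary and sufficient first order conditions for the average distance functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

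\begin{document}

\begin{abstract}
We characterize the compact connected subsets of $\R^n$ at which the average distance functional cannot be lowered to first order by any perturbation that is small in the Hausdorff distance. They are the finite trees that satisfy the Euler equation and two explicit inequalities, one of Weierstrass type and one of Legendre type. The reference measure is arbitrary, provided that it does not charge the set. As an application we show that such a set may have a corner even when the measure is uniform on a convex planar domain.
\end{abstract}

\maketitle

\textbf{AMS Subject Classification:} 49Q10, 49K10 (primary); 49Q20 (secondary)

\textbf{Keywords:} average distance functional, Euler equation, Legendre condition, descending slope

\section{Introduction}

Let $n\ge2$ and $\lambda>0$, and let $\mu$ be a finite Borel measure on $\R^n$ with compact support. This paper is about the \emph{average distance functional}
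\begin{equation}\label{functional}
\F(\Sigma):=\int_{\R^n}\dist(x,\Sigma)\,d\mu(x)+\lambda\len(\Sigma),
\end{equation}
defined on \emph{continua}, that is, on nonempty compact connected sets $\Sigma\subset\R^n$. Its minimization is the penalized form of the irrigation problem of Buttazzo, Oudet, Stepanov (2002).

Buttazzo, Mainini, Stepanov (2009, Theorem 2.2) differentiated $\F$ along smooth flows and obtained an Euler equation for its minimizers, assuming that $\mu$ vanishes on sets of finite $\HH^{n-1}$ measure. They turned to smooth flows after observing that general perturbations can always \emph{raise} $\F$ at a linear rate with respect to the Hausdorff distance $d_H$. For minimization, however, what matters is whether $\F$ can be \emph{lowered} at a linear rate. We answer this question. Assuming only that $\mu(\Sigma)=0$, Theorem~\ref{main} gives explicit conditions which are necessary and sufficient for
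\begin{equation}\label{crit}
\F(\Sigma')\ge\F(\Sigma)-o(d_H(\Sigma,\Sigma'))
\end{equation}
as $\Sigma'\to\Sigma$ among all continua, whatever their topology. Besides the Euler equation and the tree structure, two inequalities appear. The first prevents the growth of a short edge at a point. The second prevents wrinkling. It resembles the classical Legendre condition, but here it is of first order: on a smooth arc, wrinkles of height $\eps$ and wavelength $\sqrt\eps$ change both terms of (\ref{functional}) by an amount of order $\eps$. Thus every minimizer satisfies more than the Euler equation, and no further first order condition remains to be found.

Part of the necessary conditions is known for minimizers. Their topology and curvature were studied in Buttazzo, Stepanov (2003), Paolini, Stepanov (2004), Santambrogio, Tilli (2005), Lemenant (2011) and, for (\ref{functional}) with general $\mu$ and $n$, in Lu, Slep\v cev (2013). O'Brien, Kobayashi, Kim (2025) and O'Brien (2026) extended the first variation of the distance term to continuous displacements, more general costs and measures with $\mu(\Sigma)=0$. Following Delattre, Fischer (2020), they also showed that the ridge of a minimizer is negligible. The closest precedent of our Legendre condition is the criterion of Kirov, Slep\v cev (2017) for the linear stability of a straight segment in the plane under the quadratic cost; see also Duchamp, Stuetzle (1996) for the second variation at smooth principal curves. Our Weierstrass condition is an analogue of the collapsing condition of Lawlor, Morgan (1994) for Steiner networks. To our knowledge the sufficiency is new even for smooth data, and so is the necessity of the two inequalities for general sets and measures. Smoothness of $\Sigma$ cannot be taken for granted here, since minimizers may have corners even when $\mu$ has a smooth density (Slep\v cev, 2014).

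After proving the theorem we turn to examples. Buttazzo, Mainini, Stepanov (2009) found a solution of the Euler equation with a corner for the uniform measure on a nonconvex domain, and gave obstructions to corners formed by two circular arcs in convex domains. We construct an arc with a corner in a convex domain that satisfies not only the Euler equation but also (\ref{crit}). The last section treats other costs; for $\dist^p$ with $p>1$ no assumption on $\mu(\Sigma)$ is needed.

\section{The first order conditions for the average distance functional}

Let $\Sigma$ be a continuum of finite length with $\mu(\Sigma)=0$. The \emph{ridge} $\RR_\Sigma$ is the set of points having more than one nearest point in $\Sigma$. We fix a Borel nearest point map $\pi\colon\R^n\to\Sigma$ and put
\[
d(x):=\dist(x,\Sigma),\qquad \omega(x):=\frac{x-\pi(x)}{d(x)},\qquad \psi:=\pi_\#\mu .
\]
We disintegrate $\mu=\int\mu_z\,d\psi(z)$, where $\mu_z$ is a probability measure on $\pi^{-1}(z)$. Let $\psi_c$ be the nonatomic part of $\psi$, and let $a$ be the density with respect to $\psi_c$ of the absolutely continuous part of $\len\res\Sigma$. Finally, set
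\[
b(z):=\int\omega\,d\mu_z,\qquad
j(x):=\frac{\lambda\,a(\pi(x))}{d(x)}+\la\omega(x),b(\pi(x))\ra .
\]
The generalized curvature $H_\Sigma$ is the distribution given by $\la H_\Sigma,X\ra:=-\int_\Sigma\mathrm{div}^\Sigma X\,d\len$, where $\mathrm{div}^\Sigma$ is the tangential divergence.

A \emph{finite tree} is a point, or a continuum without loops which is a union of finitely many arcs meeting only at their ends. Its \emph{vertices} are its endpoints and branching points, and they divide it into \emph{edges}. We parametrize an edge by arclength, $\gamma\colon[0,L]\to\Sigma$, write $\tau:=\gamma'$, and often identify $s$ with $\gamma(s)$. The edge has \emph{finite total curvature} if $\tau\in BV$, in which case we take $\tau$ right continuous. If all edges have this property, the branches $\gamma_i$ issuing from a point $z\in\Sigma$ have unit tangents $\tau_i=\tau_i(z)$ pointing away from $z$. Moreover $H_\Sigma$ is then a measure, equal to $\tau'$ inside the edges, and $H_\Sigma(\{z\})=\sum_i\tau_i$.

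\begin{definition}
A continuum $\Sigma$ of finite length is \emph{critical} for $\F$ if (\ref{crit}) holds, that is, if
\[
\limsup_{d_H(\Sigma',\Sigma)\to0}\frac{(\F(\Sigma)-\F(\Sigma'))^+}{d_H(\Sigma',\Sigma)}=0,
\]
where $\Sigma'$ ranges over all continua different from $\Sigma$.
\end{definition}

The left hand side is the descending slope of the theory of gradient flows in metric spaces (see Ambrosio, Gigli, Savar\'e, 2005). Global and local minimizers are critical.

\begin{theorem}\label{main}
Let $\Sigma\subset\R^n$ be a continuum of finite length with $\mu(\Sigma)=0$. Then $\Sigma$ is critical for $\F$ if and only if the following four conditions hold.
\begin{itemize}
\item[(T)] $\Sigma$ is a finite tree whose edges have finite total curvature.
\item[(E)] $\mu(\RR_\Sigma)=0$, and for all $X\in C_0^\infty(\R^n;\R^n)$
\begin{equation}\label{euler}
-\int_{\R^n}\la X(\pi(x)),\omega(x)\ra\,d\mu(x)=\lambda\la H_\Sigma,X\ra .
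\end{equation}
\item[(W)] For every $z\in\Sigma$ and every unit vector $e$,
\begin{equation}\label{weier}
\int_{\pi^{-1}(z)}\la e,\omega\ra^+\,d\mu+\lambda\sum_i\la e,\tau_i(z)\ra^+\le\lambda .
\end{equation}
\item[(L)] For $\psi_c$-a.e.\ $z$ one has $j>0$ $\mu_z$-a.e.\ and, for every unit vector $e$,
\begin{equation}\label{legendre}
\int\frac{\la e,\omega\ra^2}{j}\,d\mu_z\le1 .
\end{equation}
\end{itemize}
\end{theorem}

The theorem is the union of Propositions~\ref{nec1}, \ref{nec2} and~\ref{suff} below.

\begin{remark}
Equation (\ref{euler}) is the Euler equation of Buttazzo, Mainini, Stepanov (2009), whose solutions they call \emph{stationary}. Their hypothesis on $\mu$ implies $\mu(\Sigma)=0$ for every $\Sigma$ of finite length. Under (T), the equation is the identity of measures
\begin{equation}\label{eulermeas}
\lambda H_\Sigma=-b\,\psi .
\end{equation}
It bounds the curvature by $\psi$. Condition (L) gives information in the opposite direction: it forbids $a$ and $b$ to vanish together, so $\psi_c\ll\len\res\Sigma+|H_\Sigma|$, however singular $\mu$ may be.
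\end{remark}

\begin{remark}\label{smooth}
Let $\mu=\rho\Ll^n$, and consider a $C^2$ arc inside an edge of a set satisfying (T) and (E). The normal coordinates $x=\gamma(s)+y$ have Jacobian $J=1-\la y,\gamma''(s)\ra$. Hence $\mu_z=a\rho J\,\HH^{n-1}\res\pi^{-1}(z)$ and, by (\ref{eulermeas}), $j=\lambda aJ/d$. So on this arc (L) says that, for $\len$-a.e.\ $z$ and all unit $e$,
\[
\int_{\pi^{-1}(z)}\frac{\la e,x-z\ra^2}{|x-z|}\,\rho(x)\,d\HH^{n-1}(x)\le\lambda .
\]
If $\mu=\Ll^2\res\Omega$ and $\pi^{-1}(z)\cap\Omega$ consists of two normal segments issuing from $z$, of lengths $h_+$ and $h_-$, this becomes
\begin{equation}\label{heights}
h_+^2+h_-^2\le2\lambda .
\end{equation}
\end{remark}

\section{Necessity of the conditions}

We will repeatedly displace an arc $\gamma$ by a Lipschitz function $u$. Since $|v|\le(1+|v|^2)/2$, the speed of the new curve satisfies
\begin{equation}\label{speed}
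|\tau+u'|\le1+\la\tau,u'\ra+\tfrac12|u'|^2 .
\end{equation}

\begin{proposition}\label{nec1}
If $\Sigma$ is critical and $\mu(\Sigma)=0$, then {\rm(E)}, {\rm(T)} and {\rm(W)} hold.
\end{proposition}

\begin{proof}
For (E) and (T) we check that arguments known for minimizers use only (\ref{crit}). Let $\Sigma_\eps:=(\mathrm{id}+\eps X)(\Sigma)$. Then $\dist(x,\Sigma_\eps)\le|x-\pi(x)-\eps X(\pi(x))|$. Dominated convergence and the first variation of length (Theorem 7.31 of Ambrosio, Fusco, Pallara, 2000) give
\[
\F(\Sigma_\eps)\le\F(\Sigma)-\eps\int\la X\circ\pi,\omega\ra\,d\mu-\eps\lambda\la H_\Sigma,X\ra+o(\eps).
\]
Using $\pm X$ we get (\ref{euler}) for \emph{every} Borel nearest point map. As in Delattre, Fischer (2020) and O'Brien, Kobayashi, Kim (2025), apply it with $X$ equal to a coordinate vector $e$ near $\Sigma$, and with Borel selections $\pi^+$ and $\pi^-$ that maximize and minimize $\la\cdot,e\ra$ among nearest points. Subtracting, we get $\int\la\pi^+-\pi^-,e\ra\,d^{-1}\,d\mu=0$. This holds for each coordinate vector, so $\mu(\RR_\Sigma)=0$.

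Next we remove neighbourhoods of noncut points, as in Buttazzo, Stepanov (2003). Suppose that $\Sigma\setminus\{z\}$ is nonempty and connected. A continuum of finite length is locally connected, and its connected open subsets are arcwise connected. So, for small $r$, the compact set $\Sigma\setminus B_r(z)$ lies in a continuum $K\subset\Sigma\setminus\{z\}$. Put $\eps:=d_H(K,\Sigma)\in(0,2r]$. The function $\dist(\cdot,K)$ takes all values in $(0,\eps]$ on $\Sigma\setminus K$, so $\len(\Sigma\setminus K)\ge\eps$ and
\[
\F(K)\le\F(\Sigma)+\eps\psi(B_r(z))-\lambda\eps .
\]
Letting $r\to0$ gives $\psi(\{z\})\ge\lambda$. A continuum with only finitely many noncut points is a finite tree (Theorem 9.28 of Nadler, 1992), so $\Sigma$ is one. Now displace an edge by $\pm\eps u$, with $u$ Lipschitz and zero at both ends. By (\ref{speed}), the argument used for (\ref{euler}) gives
\begin{equation}\label{eulerlip}
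\lambda\int_0^L\la\tau,u'\ra\,dt=\int_{(0,L)}\la u,b\ra\,d\psi .
\end{equation}
Thus $\tau\in BV$, and (T) holds.

To prove (W), fix $z$, $e$ and a small $\delta>0$. Add to $\Sigma$ the segment from $z$ to $z+\eps e$. On each branch with $\la e,\tau_i\ra>0$, replace $\gamma_i(t)$ by $\gamma_i(t)+\eps(1-t/\delta)e$ for $0\le t\le\delta$. The result is a continuum within Hausdorff distance $\eps$ of $\Sigma$. The distance from $x\in\pi^{-1}(z)\setminus\{z\}$ drops by at least $\eps\la e,\omega\ra^+-o(\eps)$. The distance from any other $x$ grows by at most $\eps$, and does not grow unless $\pi(x)\in B_\delta(z)$. Hence criticality and (\ref{speed}) give
\[
\int_{\pi^{-1}(z)}\la e,\omega\ra^+d\mu+\lambda\sum_{\la e,\tau_i\ra>0}\Big\la e,\frac{\gamma_i(\delta)-z}{\delta}\Big\ra\le\lambda+\psi(B_\delta(z)\setminus\{z\}).
\]
It remains to let $\delta\to0$.
\end{proof}

We now explain the role of $j$. Assume (T) and (E), fix an edge, and put $P(t):=\psi_c([0,t])$. We call $s\in(0,L)$ a \emph{Lebesgue point} if $\psi(\{s\})=0$, the measure $\mu_s$ is concentrated on $\pi^{-1}(s)\setminus\Sigma$, $P(t)\ne P(s)$ for $t\neq s$, and, as $t\to s$,
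\begin{align}
t-s&=(a(s)+o(1))\,(P(t)-P(s)),\label{leb1}\\
\tau(t)-\tau(s)&=-\lambda^{-1}(b(s)+o(1))\,(P(t)-P(s)),\label{leb2}\\
\int_{\pi^{-1}([s,t])}f\,d\mu&=\Big(\int f\,d\mu_s+o(1)\Big)|P(t)-P(s)|\label{leb3}
\end{align}
for every continuous $f$. Here $[s,t]$ is the interval with ends $s$ and $t$. By (\ref{eulermeas}) and the differentiation theorem for measures, which on the line is valid for one-sided intervals, $\psi_c$-a.e.\ point is a Lebesgue point.

For $x\notin\Sigma$ with $\pi(x)=\gamma(s)$, let $g_x(t):=|x-\gamma(t)|$. If $s\in(0,L)$ is not an atom of $\psi$, then $\tau$ is continuous at $s$, so $\omega(x)\perp\tau(s)$. The right derivative of $g_x$ therefore satisfies
\begin{equation}\label{gid}
g_x(t)g_x'(t)=\la\gamma(t)-\gamma(s),\tau(t)\ra-d(x)\la\omega(x),\tau(t)-\tau(s)\ra .
\end{equation}
If $s$ is a Lebesgue point, it follows that
\begin{equation}\label{gexp}
g_x'(t)=\lambda^{-1}(j(x)+o(1))\,(P(t)-P(s))\qquad\text{as }t\to s.
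\end{equation}
In particular $j(x)\ge0$, because $s$ minimizes $g_x$.

\begin{proposition}\label{nec2}
If $\Sigma$ is critical and $\mu(\Sigma)=0$, then {\rm(L)} holds.
\end{proposition}

\begin{proof}
We work on one edge. For a closed interval $I\subset(0,L)$ and a Lipschitz function $u$ supported in $I$, put
\begin{align*}
G_I(u):={}&\int_{\pi^{-1}(I)}\Big(d(x)-\min_{t\in I}|x-\gamma(t)-u(t)|-\la\omega(x),u(\pi(x))\ra\Big)d\mu\\
&-\frac\lambda2\int_I|u'|^2dt .
\end{align*}
If $\Sigma'$ is obtained by applying finitely many displacements $u_i$ on disjoint intervals $I_i$, then (\ref{speed}) and (\ref{eulerlip}) give
\begin{equation}\label{gain}
\F(\Sigma')\le\F(\Sigma)-\sum_iG_{I_i}(u_i).
\end{equation}
We first build one profitable wrinkle, and then place many wrinkles of comparable height.

\smallskip
\emph{Step 1.} Let $z=\gamma(s_0)$ be a Lebesgue point at which (L) fails, and let $M>1$. We claim that there is $c>0$ with the following property. Whenever $I=[s_0-2r,s_0+2r]$, $r<c$, and
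\begin{equation}\label{doubling}
m:=\psi_c(I)\le M\psi_c([s_0-r,s_0+r]),
\end{equation}
one has $I\subset(0,L)$, and some $u$ supported in $I$ satisfies
\begin{equation}\label{wrinkle}
|u|\le2m|I|/\lambda,\qquad G_I(u)\ge c\,m^2|I| .
\end{equation}

Write $a=a(z)$, $b=b(z)$, and for $x\ne z$ put
\[
\omega_0(x):=\frac{x-z}{|x-z|},\qquad j_0(x):=\frac{\lambda a}{|x-z|}+\la\omega_0(x),b\ra .
\]
These functions agree with $\omega$ and $j$ $\mu_z$-a.e. There are a unit vector $e$, a continuous function $q$ with compact support in $\R^n\setminus\{z\}$, and $\delta>0$ such that
\begin{equation}\label{dual}
\int\big(2q\la\omega_0,e\ra-j_0q^2\big)\,d\mu_z=1+2\delta .
\end{equation}
Indeed, if $j_0>0$ $\mu_z$-a.e., take $e$ violating (\ref{legendre}) and truncate $\la\omega_0,e\ra/j_0$. Otherwise take a large multiple of $\la\omega_0,e\ra1_{\{j_0=0\}}$ for a suitable $e$. In both cases cut off near $z$ and approximate by continuous functions.

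Let $I_k$ be any sequence of intervals centred at $s_0$ and satisfying (\ref{doubling}), with masses $m_k$ and lengths $\ell_k\to0$. It suffices to find, along a subsequence, functions $u_k$ obeying the first bound in (\ref{wrinkle}) and such that $\liminf G_{I_k}(u_k)/(m_k^2\ell_k)>0$. Write the points of $I_k$ as $t=\min I_k+\ell_kT$ with $T\in[0,1]$, and set
\[
\Theta_k(T):=\frac{P(t)-P(\min I_k)}{m_k}.
\]
By (\ref{doubling}), $\Theta_k(\frac34)-\Theta_k(\frac14)\ge1/M$, so $\frac1{4M}\le\int_0^1\Theta_k\le1-\frac1{4M}$. Choose $\Xi_k(T):=T^{\beta_k}$ with the same integral as $\Theta_k$. Along a subsequence, $\beta_k\to\beta\in(0,\infty)$ and $\Theta_k$ converges pointwise to a nondecreasing function $\Theta$. Put $\Xi(T):=T^\beta$ and $\Delta:=\Theta-\Xi$. If $a>0$, then (\ref{leb1}) forces $\Theta(T)=T=\Xi(T)$. So in every case $a\Delta=0$, that is,
\begin{equation}\label{aDelta}
j_0\Delta=\la\omega_0,b\ra\Delta .
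\end{equation}
Fix a nonzero $\zeta\in C_0^\infty(0,1)$ with $\int\zeta=0$ and $|\zeta|\le1$, so small that $\Xi_x:=\Xi-q(x)\zeta$ is an increasing homeomorphism of $[0,1]$ for every $x$. Define
\[
U_k(T):=\int_0^T\big((\Theta_k-\Xi_k)\,b+\zeta e\big),\qquad u_k(t):=\frac{m_k\ell_k}{\lambda}U_k(T).
\]
The first term spreads out the curvature, which may be singular, and the second is the wrinkle proper. We have $U_k(0)=U_k(1)=0$, $|U_k|\le2$, and $U_k'\to V:=\Delta b+\zeta e$ pointwise and boundedly.

Let $R_k(x)$ be the first integrand in $G_{I_k}(u_k)$ multiplied by $\lambda/(m_k\ell_k)$, so that $|R_k|\le4$. By (\ref{leb3}) the atoms of $\psi$ in $I_k$ have total mass $o(m_k)$, and we discard the points projecting onto them. What is left of $m_k^{-1}\mu\res\pi^{-1}(I_k)$ is a probability measure. Let $x_k$ be a random point with this law, let $S_k$ be the $T$-coordinate of $\pi(x_k)$, and let $\theta_k:=\Theta_k(S_k)$. By (\ref{leb3}), the law of $(x_k,\theta_k)$ converges weakly to $\mu_z\otimes(\Ll^1\res[0,1])$. By the Skorokhod representation theorem we may assume that $(x_k,\theta_k)\to(x,\theta)$ almost surely. Then, almost surely, $x\neq z$ and the level set $\{\Theta=\theta\}$ is null, so that $S_k\to S(\theta):=\Ll^1(\{\Theta<\theta\})$.

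Apply (\ref{leb1}) and (\ref{leb2}), centred at $s_0$, both to $t$ and to $\pi(x_k)$, subtract, and insert the result in (\ref{gid}). This gives, uniformly on $I_k$,
\[
g_{x_k}'(t)=\frac{m_k}{\lambda}\Big(j_0(x)\,(\Theta_k(T)-\theta_k)+o(1)\Big).
\]
Also $|x_k-\gamma(t)-u_k(t)|=g_{x_k}(t)-\la\omega_0(x),u_k(t)\ra+o(m_k\ell_k)$. We test the minimum in $R_k$ at $T=\Xi_x^{-1}(\theta)$ and use (\ref{aDelta}) to obtain
\begin{align*}
\liminf_kR_k(x_k)&\ge\int_{S(\theta)}^{\Xi_x^{-1}(\theta)}\big(\la\omega_0,V\ra-j_0(\Theta-\theta)\big)\,dT\\
&=\int_{S(\theta)}^{\Xi_x^{-1}(\theta)}\big(\la\omega_0,e\ra\zeta+j_0(\theta-\Xi)\big)\,dT .
\end{align*}
This oriented integral is the integral over $[0,1]$ with weight $1_{\{\Xi_x<\theta\}}-1_{\{\Theta<\theta\}}$. For fixed $x$, its integral in $\theta$ therefore equals
\begin{multline*}
\int_0^1\int_{\Xi_x(T)}^{\Theta(T)}\big(\la\omega_0,e\ra\zeta+j_0(\theta-\Xi)\big)\,d\theta\,dT\\
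=\int_0^1\Big(\la\omega_0,e\ra\zeta\,(\Delta+q\zeta)+\frac{j_0}2(\Delta^2-q^2\zeta^2)\Big)dT .
\end{multline*}
By (\ref{dual}), (\ref{aDelta}) and $\int\omega_0\,d\mu_z=b$, the $\mu_z$-integral of the last expression is
\[
\int_0^1\Big(\la b,e\ra\zeta\Delta+\tfrac12|b|^2\Delta^2+(\tfrac12+\delta)\zeta^2\Big)dT=\frac12\int_0^1|V|^2+\delta\int_0^1\zeta^2 .
\]
On the other hand $\frac\lambda2\int|u_k'|^2=\lambda^{-1}m_k^2\ell_k\big(\frac12\int|V|^2+o(1)\big)$. Fatou's lemma gives $\liminf\lambda G_{I_k}(u_k)/(m_k^2\ell_k)\ge\delta\int\zeta^2>0$, and the claim is proved.

\smallskip
\emph{Step 2.} We show that (\ref{doubling}) holds at most points, at the scale that produces a given height. Regard the restriction of $\psi_c$ to the edge as a measure on $\R$. For $\eps>0$ and $s\in\supp\psi_c$ define $r(s)>0$ by
\[
r(s)\,\psi_c([s-r(s),s+r(s)])=\eps,
\]
and put $I(s):=[s-2r(s),s+2r(s)]$. The function $r$ is $1$-Lipschitz and tends to zero uniformly as $\eps\to0$. Let $N:=\{s:\psi_c(I(s))>M\eps/r(s)\}$. We claim that
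\begin{equation}\label{bad}
\psi_c(N)\le32\,\psi_c(\R)/M .
\end{equation}
Let $N'\subset N$ be compact. Choose $s_1$ minimizing $r$ on $N'$, and remove from $N'$ the set $N_1$ of those $s$ with $|s-s_1|<4r(s)$. Repeat on the remaining compact set to get $s_2,N_2$, and so on. The intervals $I(s_i)$ have disjoint interiors, so the process stops. For $l\geq0$, the points of $N_i$ with $2^lr(s_i)\le r(s)<2^{l+1}r(s_i)$ are covered by $16$ intervals of length $2^lr(s_i)$. If one of these intervals contains such a point $s$, it lies in $[s-r(s),s+r(s)]$ and has mass at most $2^{-l}\eps/r(s_i)$. Hence $\psi_c(N_i)\le32\eps/r(s_i)\le32\psi_c(I(s_i))/M$. Summing over $i$ proves (\ref{bad}).

\smallskip
\emph{Step 3.} Suppose that (L) fails on a subset of the edge of $\psi_c$-measure $4m_0>0$. Fix $M>1$ so that the right hand side of (\ref{bad}) is less than $m_0$. Then fix $c>0$ so small that the claim of Step 1 holds with this $c$ on a set of outer measure greater than $3m_0$. For small $\eps$, finitely many intervals $I(s)$, centred at points of this set outside $N$, have a union of measure greater than $2m_0$. A minimal subfamily with the same union splits into two families of pairwise disjoint intervals, and one of these has total mass greater than $m_0$. On each of its intervals $4\eps\le m|I|\le4M\eps$. So (\ref{gain}) and (\ref{wrinkle}) yield a continuum $\Sigma'$ with
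\[
d_H(\Sigma',\Sigma)\le8M\eps/\lambda,\qquad \F(\Sigma')\le\F(\Sigma)-4c\,m_0\,\eps .
\]
As $\eps\to0$ this contradicts criticality.
\end{proof}

\section{Sufficiency of the conditions}

We begin with some consequences of (W). For a compact set $K$, let $h_K(e):=\max_{y\in K}\la y,e\ra$.

\begin{proposition}\label{star}
Let $\mu(\Sigma)=0$, assume {\rm(T)}, {\rm(E)} and {\rm(W)}, and let $z\in\Sigma$. Then:
\begin{itemize}
\item[(i)] for every continuum $K$,
\[
\int_{\pi^{-1}(z)}h_K(\omega)\,d\mu+\lambda\sum_ih_K(\tau_i)\le\lambda\len(K);
\]
\item[(ii)] the vectors $\tau_i$ make angles of at least $2\pi/3$ with each other;
\item[(iii)] $\la\omega(x),\tau_i\ra<0$ for every $i$ and $\mu$-a.e.\ $x\in\pi^{-1}(z)$.
\end{itemize}
\end{proposition}

\begin{proof}
Consider the measure $\sigma:=\omega_\#(\mu\res\pi^{-1}(z))+\lambda\sum_i\delta_{\tau_i}$ on the unit sphere. By (\ref{eulermeas}), $\int\xi\,d\sigma(\xi)=0$. By (W), $\int\la v,\xi\ra^+d\sigma(\xi)\le\lambda|v|$ for all $v\in\R^n$.

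If $\len(K)<\infty$, any finite set $F\subset K$ lies in a finite tree contained in $K$. Subdivide this tree at the points of $F$, root it at some $y_0\in F$, and let $v_l$ be the chords of its arcs, oriented away from the root. Then $h_F(\xi)\le\la y_0,\xi\ra+\sum_l\la v_l,\xi\ra^+$. Hence $\int h_F\,d\sigma\le\lambda\sum_l|v_l|\le\lambda\len(K)$. Letting $F$ increase to a dense subset gives (i).

By (W), $|\tau_i+\tau_k|\le1$ for $i\ne k$, which is (ii). Likewise $|\int_B\omega\,d\mu+\lambda\tau_i|\le\lambda$ for every Borel set $B\subset\pi^{-1}(z)$. So $\int_B\omega\,d\mu=0$ whenever $\omega\perp\tau_i$ on $B$, and therefore $\la\omega,\tau_i\ra\neq0$ $\mu$-a.e.\ on $\pi^{-1}(z)$. Since $z$ is a nearest point, $\la\omega,\tau_i\ra\le0$ there. This proves (iii).
\end{proof}

\begin{proposition}\label{suff}
If $\mu(\Sigma)=0$ and {\rm(T)}, {\rm(E)}, {\rm(W)}, {\rm(L)} hold, then $\Sigma$ is critical.
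\end{proposition}

\begin{proof}
If $\Sigma=\{z\}$, then $d(x)-\dist(x,\Sigma')\le h_{\Sigma'-z}(\omega(x))$, and Proposition~\ref{star}(i) shows that $\Sigma$ is a minimizer. So assume that $\Sigma$ is not a point. By (T), Proposition~\ref{star}(ii) and compactness, the intrinsic distance of $\Sigma$ is bounded by a constant times the Euclidean distance. Below, $C$ denotes constants depending only on $\Sigma$, $\mu$ and $\lambda$.

Consider a sequence of continua $\Sigma'$ with $d_H(\Sigma',\Sigma)\le\eps\to0$; we omit the index and write $d':=\dist(\cdot,\Sigma')$. We must show that $\F(\Sigma')\ge\F(\Sigma)-o(\eps)$. Since $|d'-d|\le\eps$, we may assume that
\begin{equation}\label{budget}
\len(\Sigma')\le\len(\Sigma)+C\eps .
\end{equation}
We may also assume that $\Sigma'$ is a finite tree. Indeed, passing to a finite tree in $\Sigma'$ that contains an $\eps^2$-net raises $\F$ and the Hausdorff distance by at most $C\eps^2$.

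\smallskip
\emph{Step 1: the structure of $\Sigma'$.} There is a continuous map $p\colon\Sigma'\to\Sigma$ with $|p(y)-y|\le C\eps$ whose range contains all vertices. To construct it, cut $\Sigma'$ into arcs of diameter at most $\eps$. Send their ends to points of $\Sigma$ at distance at most $\eps$, arranging that every vertex is used, and send each arc to the path in $\Sigma$ between the images of its ends.

For each edge $\gamma\colon[0,L]\to\Sigma$ there is an arc $A_\gamma\subset\Sigma'$ whose ends are mapped by $p$ to $\gamma(0)$ and $\gamma(L)$, and whose interior is mapped into the open edge. It suffices to take a minimal subarc joining $p^{-1}(\gamma(0))$ to $p^{-1}(\gamma(L))$. Different arcs $A_\gamma$ can meet only at their ends.

Consider a subarc of $A_\gamma$ whose ends are mapped to $\gamma(s)$ and $\gamma(t)$, with $s<t$. Its length is at least $t-s-C\eps$ (compare Cohen-Steiner, Edelsbrunner, 2007). To see this, take a partition $s=s_0<\dots<s_k=t$ and let $y_l$ be the first point of the subarc with $p(y_l)=\gamma(s_l)$. These points occur in order. Summing by parts, we see that the length is at least
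\[
\sum_l\la y_{l+1}-y_l,\tau(s_l)\ra\ge\sum_l\la\gamma(s_{l+1})-\gamma(s_l),\tau(s_l)\ra-C\eps\,(2+\mathrm{Var}\,\tau),
\]
and the last sum tends to $t-s$ as the mesh tends to zero.

Put $Y:=\Sigma'\setminus\bigcup_\gamma A_\gamma$. The bound just proved and (\ref{budget}) give $|\len(A_\gamma)-L|\le C\eps$ and $\len(Y)\le C\eps$. The set $Y$ has finitely many components. They are open in $\Sigma'$, have diameter at most $C\eps$, and have nonempty boundary contained in $\bigcup_\gamma A_\gamma$.

Parametrize $A_\gamma$ with constant speed on $[0,L]$ as $\gamma+u$. If $p(\gamma(t)+u(t))=\gamma(s)$, the length bound applied to the two subarcs ending at this point gives $|t-s|\le C\eps$. Hence
\[
|u|\le C\eps,\qquad|u'|\le C .
\]
Since $|\tau+u'|=\len(A_\gamma)/L$, we have
\begin{equation}\label{lengthid}
\len(A_\gamma)-L=\int_0^L\big(\la\tau,u'\ra+\tfrac12|u'|^2\big)dt+O(\eps^2).
\end{equation}
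As $\tau\in BV$, the measure
\[
\EE:=\tfrac12|u'|^2\,\len\res\Sigma+\len\res Y
\]
therefore has total mass at most $C\eps$.

The function $u$ may have several values at a vertex. On the branch $\gamma_i$ issuing from a point $z$ we denote it by $u_i$. Define
\begin{gather*}
\Lambda(z):=\int_{\pi^{-1}(z)}(d-d')\,d\mu+\lambda\sum_i\la\tau_i,u_i(0)\ra,\\
R(x):=d(x)-d'(x)-\la\omega(x),u(\pi(x))\ra,
\end{gather*}
the latter when $\pi(x)$ is not a vertex. Then $|R|\le C\eps$. If $z$ is not a vertex, (\ref{eulermeas}) gives $\Lambda(z)=\int_{\pi^{-1}(z)}R\,d\mu$. Let $Z$ be the set formed by the vertices and the atoms of $\psi$, and let $\mu_c:=\mu\res\pi^{-1}(\Sigma\setminus Z)$. Integrating by parts in (\ref{lengthid}) and using (\ref{eulermeas}), we obtain
\begin{equation}\label{expansion}
\F(\Sigma')-\F(\Sigma)=\lambda\EE(\R^n)-\sum_{z\in Z}\Lambda(z)-\int R\,d\mu_c+O(\eps^2).
\end{equation}
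We will bound the subtracted terms by disjoint portions of $\lambda\EE$.

\smallskip
\emph{Step 2: vertices and atoms.} We claim that for fixed $z\in Z$ and $\delta>0$,
\begin{equation}\label{atom}
\Lambda(z)\le\lambda\EE(B_\delta(z))+o(\eps).
\end{equation}
For large $N$, let $D_N$ be the set of $x\in\pi^{-1}(z)\setminus\{z\}$ such that $|x-w|\ge d(x)+2|w-z|/N$ for all $w\in\Sigma$. By Proposition~\ref{star}(iii) and $\mu(\RR_\Sigma)=0$, we have $\mu(\pi^{-1}(z)\setminus D_N)\to0$ as $N\to\infty$. Let $y\in\Sigma'$ be a nearest point to some $x\in D_N$, and let $w\in\Sigma$ satisfy $|w-y|\le\eps$. Then $|x-w|\le d(x)+2\eps$, so $y$ lies in the closed ball $B$ with centre $z$ and radius $(N+1)\eps$.

Let $K$ be the union of the arcs $A_i:=(\gamma_i+u_i)([0,r])$ and of the components of $Y$ that meet $B$. Here $r:=CN\eps$, with $C$ so large that the arcs $A_i$ contain $B\cap\bigcup_\gamma A_\gamma$ and the boundaries of these components. Then $K$ is compact and contains $\Sigma'\cap B$.

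The set $K$ is also connected if $N$ is large. Indeed, the closure of $\Sigma'\setminus K$ splits into disjoint compact sets $W_i$, according to the component of $\Sigma\setminus\{z\}$ containing the image under $p$. A point of $W_i\cap K$ is not in $Y$, so it has the form $\gamma_k(t)+u_k(t)$ with $(N-C)\eps\le t\le r$. Its image under $p$ is at intrinsic distance at most $C\eps$ from $\gamma_k(t)$, so $k=i$. Thus $W_i\cap K\subset A_i$, and a separation of $K$ would extend to a separation of $\Sigma'$.

On $D_N$ we have $d-d'\le\la\omega,y-z\ra\le h_{K-z}(\omega)$. On the rest of $\pi^{-1}(z)$ we have $d-d'\le\eps\le h_{K-z}(\omega)+2\eps$. So Proposition~\ref{star}(i) gives
\[
\int_{\pi^{-1}(z)}(d-d')\,d\mu\le\lambda\len(K)-\lambda\sum_ih_{K-z}(\tau_i)+2\eps\mu(\pi^{-1}(z)\setminus D_N).
\]
For fixed $N$ we have $\gamma_i'=\tau_i+o(1)$ on $[0,r]$. Together with (\ref{speed}), this gives
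\begin{align*}
h_{K-z}(\tau_i)&\ge r+\la\tau_i,u_i(r)\ra-o(\eps),\\
\len(A_i)&\le r+\la\tau_i,u_i(r)-u_i(0)\ra+\frac12\int_0^r|u_i'|^2+o(\eps).
\end{align*}
Hence $\Lambda(z)\le\lambda\EE(B_\delta(z))+2\eps\mu(\pi^{-1}(z)\setminus D_N)+o(\eps)$. Since $N$ is arbitrarily large, (\ref{atom}) follows.

\smallskip
\emph{Step 3: the nonatomic part.} Fix $\eta\in(0,1)$ and put $\lambda':=(1+\eta)\lambda$. Choose a finite set $Z_0\subset Z$, containing the vertices, with $\psi(Z\setminus Z_0)<\eta$. By (L) there is $c>0$ with $\mu_c(\{j<c\})<\eta$. For unit vectors $e$ and $\xi\ge0$, set
\[
\Phi_s(e,\xi):=\int_{\{j\ge c\}}(\la\omega,e\ra-j\xi)^+\,d\mu_s .
\]
This function is continuous in $(e,\xi)$ and vanishes for $\xi\ge1/c$. Where (L) holds,
\begin{equation}\label{Phi}
\int_0^\infty\big(\Phi_s(e,\xi)+\Phi_s(-e,\xi)\big)\,d\xi=\int_{\{j\ge c\}}\frac{\la\omega,e\ra^2}{2j}\,d\mu_s\le\frac12 .
\end{equation}
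By Lusin's theorem there is a compact set $S$ of Lebesgue points satisfying (L), with $\psi_c(\Sigma\setminus S)<\eta$, on which $s\mapsto\Phi_s$ is continuous in the uniform norm. Choose $\delta>0$ so small that:
\begin{itemize}
\item[(a)] the balls $B_{2\delta}(z)$, $z\in Z_0$, are pairwise disjoint and miss $S$;
\item[(b)] every ball of radius $\delta$ has $\psi_c$-measure less than $\eta$;
\item[(c)] $\|\Phi_s-\Phi_{s'}\|_\infty\le\eta c$ for $s,s'\in S$ at distance at most $2\delta$;
\item[(d)] $\mu_c(\R^n\setminus D)<3\eta$, where $D$ is the set of $x\notin\Sigma\cup\RR_\Sigma$ such that $\pi(x)=\gamma(s)\in S$, $j(x)\ge c$, and
\[
\sgn(t-s)\,g_x'(t)\ge j(x)|P(t)-P(s)|/\lambda'\qquad\text{for }|t-s|\le\delta .
\]
\end{itemize}
Property (d) can be achieved by (\ref{gexp}). None of these choices depends on $\Sigma'$.

Fix $x\in D$ with $\pi(x)=\gamma(s)$. Its nearest points in $\Sigma'$ tend to $\pi(x)$. For small $\eps$, each of them is therefore within distance $\len(Y\cap B_\delta(\pi(x)))$ of a point $\gamma(t_1)+u(t_1)$, where $t_1\to s$. By convexity of the norm,
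\[
|x-\gamma(t_1)-u(t_1)|\ge g_x(t_1)-\la\omega(x),u(t_1)\ra-o(\eps).
\]
Consequently
\begin{align}
R(x)&\le\int_s^{t_1}\big(\la\omega(x),u'\ra-g_x'\big)\,dt+\len(Y\cap B_\delta(\pi(x)))+o(\eps)\notag\\
&\le Q(x)+\len(Y\cap B_\delta(\pi(x)))+o(\eps),\label{pointwise}
\end{align}
where, by (d), we may take
\[
Q(x):=\int_{s-\delta}^{s+\delta}\Big(\sgn(t-s)\la\omega(x),u'(t)\ra-\frac{j(x)}{\lambda'}|P(t)-P(s)|\Big)^+dt .
\]
The error in (\ref{pointwise}) depends on $x$, but it can be taken between $0$ and $C\eps$, because $R\le C\eps$. So its integral is $o(\eps)$. By (b) and Fubini's theorem, the integral of the middle term is at most $\eta\len(Y)\le C\eta\eps$.

To integrate $Q$, fix $t$ with $u'(t)=ve$, where $v>0$ and $|e|=1$. The contribution of this $t$ to $\int_DQ\,d\mu$ is at most
\[
v\int_{S\cap[t-\delta,t+\delta]}\Phi_s\Big(\sgn(t-s)\,e,\frac{|P(t)-P(s)|}{\lambda'v}\Big)\,d\psi_c(s)\le\lambda'v^2\Big(\frac12+2\eta\Big).
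\]
Here we used (c) to replace $\Phi_s$ by a single $\Phi_{s'}$, then the fact that $P$ carries $\psi_c$ to Lebesgue measure, and then (\ref{Phi}). By (a) the contribution is zero if $\gamma(t)$ lies in $U:=\bigcup_{z\in Z_0}B_\delta(z)$. Recalling that $\EE(\R^n)\le C\eps$ and $|R|\le C\eps$, we conclude that
\[
\int R\,d\mu_c\le\lambda\EE(\R^n\setminus U)+C\eta\eps+o(\eps).
\]

By (\ref{atom}), $\sum_{z\in Z_0}\Lambda(z)\le\lambda\EE(U)+o(\eps)$, while $\sum_{z\in Z\setminus Z_0}\Lambda(z)\le C\eta\eps$. So (\ref{expansion}) gives $\F(\Sigma')-\F(\Sigma)\ge-C\eta\eps-o(\eps)$. Since $\eta$ is arbitrary, the proposition, and with it Theorem~\ref{main}, is proved.
\end{proof}

\section{Examples of regular critical points}

In this section and the next, $\mu=\Ll^2\res\Omega$ for a bounded open set $\Omega\subset\R^2$, so that ridges are negligible. We will use the fact that, under (E), the left hand side of (\ref{weier}) is even in $e$. Note also that (W) is automatic at a point inside an edge which is not an atom of $\psi$.

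\begin{remark}\label{endpoint}
Assume (T) and (E). Then (W) holds at an endpoint $z$, with tangent $\tau_1$, whenever $\pi^{-1}(z)\cap\Omega\subset B_{\sqrt{2\lambda}}(z)$. Indeed, we may suppose $\la e,\tau_1\ra\ge0$. The integral of $\la e,\omega\ra^+$ over the whole half disc $B_{\sqrt{2\lambda}}(z)\cap\{\la x-z,\tau_1\ra\le0\}$, with $\omega=(x-z)/|x-z|$, is then $\lambda(1-\la e,\tau_1\ra)$.
\end{remark}

\begin{proposition}\label{segment}
Let $w$ be positive and continuous on $[0,1]$, with $w(0)=w(1)=\sqrt\lambda$. Let $\Omega$ be the region $\{0\le x_1\le1,\ |x_2|<w(x_1)\}$ with a half disc of radius $\sqrt\lambda$ attached at each end. The segment $[0,1]\times\{0\}$ always satisfies {\rm(T)}, {\rm(E)} and {\rm(W)}. It is critical if and only if $w\le\sqrt\lambda$.
\end{proposition}

\begin{proof}
Inside the segment $b=0$ by symmetry. The integral of $\omega$ over each half disc is a horizontal vector of length $\lambda$ pointing outward. This gives (E), exactly as in the case of constant $w$ treated by Buttazzo, Mainini, Stepanov (2009). Remark~\ref{endpoint} gives (W), and (\ref{heights}) reads $w^2\le\lambda$.
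\end{proof}

Thus (L) does not follow from the other conditions. Neither do (W) and the absence of loops. If $\Omega=B_1(0)$, the centre satisfies (T), (E) and (L), but satisfies (W) only for $\lambda\ge1$. In the same disc, the stationary circle of radius $\sqrt{1/2-\lambda}$ found by Buttazzo, Mainini, Stepanov (2009) satisfies (\ref{weier}) and (\ref{heights}) for $1/4\le\lambda<1/2$, and yet is not critical.

\section{An irregular critical point in a convex domain}

\begin{proposition}\label{corner}
For every $\lambda>0$ and every sufficiently small $\varphi>0$ there are a bounded convex open set $\Omega\subset\R^2$ and a critical arc $\Sigma\subset\Omega$ made of two smooth arcs meeting at the angle $\pi-2\varphi$.
\end{proposition}

\begin{proof}
By scaling we may take $\lambda=1/2$. Let $\Omega(A,B,D)$ be the interior of the union of the triangle with vertices $(0,A)$, $(\pm B,0)$ and the half ellipse $\{x_1^2/B^2+x_2^2/D^2\le1,\ x_2\le0\}$. This set is convex. The arc $\Sigma$ will be symmetric about the $x_2$-axis, with its corner at the origin. We use $A$ to solve the Euler equation at the corner, and $(B,D)$ to solve it at the endpoints.

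\smallskip
\emph{The range of the parameters.} Put
\[
\Psi_0(B,D):=\int_{\Omega(1,B,D)\cap\{x_1>0\}}\frac{x}{|x|}\,dx-\Big(\frac12,0\Big).
\]
Its second component is strictly decreasing in $D$, positive for small $D$ and negative for $D=1$. So it vanishes at a unique $D(B)\in(0,1)$, which is continuous in $B$. The first component of $\Psi_0(B,D(B))$ is negative for small $B$. It is positive for $B=1$. Indeed, the half triangle then contributes $(k,k)$, where
\[
k=\int_0^1\big(\sqrt{t^2+(1-t)^2}-t\big)\,dt>\int_0^1(1-2t)^+dt=\frac14 .
\]
The quarter ellipse contributes $(k',-k)$, and $k'\ge k$ because its radial function decreases from the horizontal to the vertical direction.

Hence there is a compact set $\mathcal Q=\{B_1\le B\le B_2,\ |D-D(B)|\le\delta\}\subset(0,1)^2$ such that the first component of $\Psi_0$ has strict opposite signs on the sides $B=B_1$ and $B=B_2$, and the second has strict opposite signs on the other two sides. By the Poincar\'e--Miranda theorem, every continuous map on $\mathcal Q$ uniformly close enough to $\Psi_0$ has a zero. All estimates below are uniform in $(B,D)\in\mathcal Q$.

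\smallskip
\emph{The corner.} In the direction $(\sin\alpha,\cos\alpha)$, $0\le\alpha\le\pi/2$, the boundary of $\Omega$ is at distance $r(\alpha)=(B^{-1}\sin\alpha+A^{-1}\cos\alpha)^{-1}$ from the origin. For small $\varphi$ define $A=A(\varphi,B)$ by
\begin{equation}\label{cornereq}
\int_0^\varphi(r(\alpha)^2-1)\cos\alpha\,d\alpha=0 .
\end{equation}
The left hand side is strictly increasing in $A$. Thus $A$ is well defined and continuous in $B$, and $A\to1$ as $\varphi\to0$. For small $\varphi$ the function $r$ is strictly decreasing on $[0,\varphi]$, so $r(0)>1>r(\varphi)$.

\smallskip
\emph{The arcs.} Write $\nu:=(\sin\theta,\cos\theta)$ and solve
\begin{equation}\label{ode}
\gamma'=(\cos\theta,-\sin\theta),\quad
\theta'=\frac{2(h_+-h_-)}{1-h_+^2-h_-^2},\quad\gamma(0)=0,\quad\theta(0)=\varphi .
\end{equation}
Here $h_\pm=h_\pm(\gamma,\theta)$ are defined by requiring that $\gamma-h_-\nu$ lie on the $x_2$-axis and that $\gamma+h_+\nu$ lie on the line through $(0,A)$ and $(B,0)$. Initially $h_-=0$ and $h_+=r(\varphi)<1$. So for fixed $\varphi$ and small $\ell$ there is a smooth solution on $[0,\ell]$, continuous in $B$, with
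\begin{equation}\label{odeprop}
\theta'>0,\qquad h_+^2+h_-^2<1,\qquad 0\le h_-=O(\ell).
\end{equation}
Let $\Sigma$ be the union of $\gamma([0,\ell])$ and its mirror image in the $x_2$-axis. It is the graph of a concave function, and its tangents at the corner are $\tau_\pm=(\pm\cos\varphi,-\sin\varphi)$.

The points projecting onto the origin form the sector $|\alpha|\le\varphi$. For $0<s<\ell$, the points of $\Omega$ projecting onto $\gamma(s)$ form the segment $\gamma(s)+t\nu(s)$, $-h_-<t<h_+$, up to its end on the axis. For $t\ge0$ this follows from concavity. For $t<0$, note that points off the axis project onto the half of $\Sigma$ on their own side, and that $|x-\gamma(\cdot)|^2$ is strictly convex on $[0,\ell]$ when $|x|=O(\ell)$ and $\ell$ is small.

Therefore (\ref{eulermeas}) at the corner is exactly (\ref{cornereq}). On the open arcs it reads
\[
\tfrac12\theta'=\int_{-h_-}^{h_+}\sgn(t)\,(1+t\theta')\,dt=h_+-h_-+\tfrac12\theta'(h_+^2+h_-^2),
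\]
which is (\ref{ode}). Condition (L) follows from (\ref{odeprop}) and (\ref{heights}).

\smallskip
\emph{The endpoints.} Let $V:=\Omega\cap\pi^{-1}(\gamma(\ell))$. The remaining part of the Euler equation is
\[
\Psi(B,D):=\int_V\omega\,dx-\tfrac12\gamma'(\ell)=0 .
\]
Up to a null set, $V$ is $\Omega\cap\{x_1>0\}$ minus the sector $0\le\alpha\le\varphi$ and minus the region swept by the normal segments, whose area is $O(\ell)$. So $\Psi$ is continuous on $\mathcal Q$, and it is uniformly close to $\Psi_0$ if we choose first $\varphi$ and then $\ell$ small. Taking for $(B,D)$ a zero of $\Psi$, we obtain (E).

The set $\overline\Omega\cap\{\la x,\gamma'(0)\ra\ge0\}$ lies in the open unit disc, because $r(\varphi)$, $B$ and $D$ are less than $1$. By compactness, for small $\ell$,
\[
V\subset\Omega\cap\{\la x-\gamma(\ell),\gamma'(\ell)\ra\ge0\}\subset B_1(\gamma(\ell)).
\]
So (W) holds at the endpoints by Remark~\ref{endpoint}.

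\smallskip
\emph{Condition {\rm(W)} at the corner.} By symmetry it suffices to take $e=(\cos\beta,-\sin\beta)$ with $0\le\beta\le\pi/2$. Then $\la e,\omega\ra=\sin(\alpha-\beta)$. If $\beta\ge\varphi$, the integral in (\ref{weier}) vanishes, and (\ref{weier}) follows from $|\tau_++\tau_-|=2\sin\varphi\le1$. If $\beta<\varphi$, then $\la e,\tau_-\ra<0$ and $\la e,\tau_+\ra=\cos(\varphi-\beta)$, so (\ref{weier}) is equivalent to
\[
\int_0^\varphi(r(\alpha)^2-1)\cos\alpha\cdot\frac{(\sin(\alpha-\beta))^+}{\cos\alpha}\,d\alpha\le0 .
\]
The function $(r^2-1)\cos\alpha$ has zero integral and changes sign once, from positive to negative. The last factor is nondecreasing. So the inequality holds, and $\Sigma$ is critical by Theorem~\ref{main}.
\end{proof}

We do not claim that this arc is a minimizer. The example shows that corners of minimizers in convex domains cannot be excluded by the Euler equation, nor by any other consequence of (\ref{crit}).

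\section{The case of a general cost}

Let $f\in C^1([0,\infty))$ be nondecreasing, and consider
\[
\F_f(\Sigma):=\int_{\R^n}f(\dist(x,\Sigma))\,d\mu(x)+\lambda\len(\Sigma).
\]
Critical sets are defined as before.

\begin{proposition}
Let $\Sigma$ be a continuum of finite length with $f'(0)\mu(\Sigma)=0$. Then $\Sigma$ is critical for $\F_f$ if and only if {\rm(T)}, {\rm(E)}, {\rm(W)} and {\rm(L)} hold with $\mu$ replaced by $\tilde\mu:=f'(d)\,\mu$.
\end{proposition}

\begin{proof}
Since $f'$ is uniformly continuous on bounded sets,
\[
\int\big(f(\dist(x,\Sigma'))-f(d(x))\big)\,d\mu=\int\big(\dist(x,\Sigma')-d(x)\big)\,d\tilde\mu+o(d_H(\Sigma,\Sigma')).
\]
So $\Sigma$ is critical for $\F_f$ exactly when it is critical for (\ref{functional}) with the measure $\tilde\mu$. As $\tilde\mu(\Sigma)=0$, Theorem~\ref{main} applies.
\end{proof}

For $f(t)=t^p$ with $p>1$ this characterizes the critical sets for every finite measure with compact support. For $p=2$ and a straight segment in the plane, (L) becomes $2\int d^2\,d\mu_z\le\lambda a(z)$, which is the stability threshold of Kirov, Slep\v cev (2017).

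\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Ambrosio, L., Fusco, N., Pallara, D. (2000) \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press.

Ambrosio, L., Gigli, N., Savar\'e, G. (2005) \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser.

Buttazzo, G., Mainini, E., Stepanov, E. (2009) Stationary configurations for the average distance functional and related problems. \emph{Control Cybernet.} 38, 1107--1130; arXiv:1401.0394.

Buttazzo, G., Oudet, E., Stepanov, E. (2002) Optimal transportation problems with free Dirichlet regions. In \emph{Variational Methods for Discontinuous Structures}, Birkh\"auser.

Buttazzo, G., Stepanov, E. (2003) Optimal transportation networks as free Dirichlet regions for the Monge--Kantorovich problem. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 2.

Cohen-Steiner, D., Edelsbrunner, H. (2007) Inequalities for the curvature of curves and surfaces. \emph{Found. Comput. Math.} 7.

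Delattre, S., Fischer, A. (2020) On principal curves with a length constraint. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56; arXiv:1707.01326.

Duchamp, T., Stuetzle, W. (1996) Extremal properties of principal curves in the plane. \emph{Ann. Statist.} 24.

Kirov, S., Slep\v cev, D. (2017) Multiple penalized principal curves: analysis and computation. \emph{J. Math. Imaging Vision} 59; arXiv:1512.05010.

Lawlor, G., Morgan, F. (1994) Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. \emph{Pacific J. Math.} 166.

Lemenant, A. (2011) About the regularity of average distance minimizers in $\R^2$. \emph{J. Convex Anal.} 18.

Lu, X.~Y., Slep\v cev, D. (2013) Properties of minimizers of average-distance problem via discrete approximation of measures. \emph{SIAM J. Math. Anal.} 45.

Nadler, S.~B., Jr. (1992) \emph{Continuum Theory: An Introduction}. Marcel Dekker.

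O'Brien, L.~D. (2026) On the structure of optimal free Dirichlet regions in mass transportation problems. arXiv:2606.30826.

O'Brien, L., Kobayashi, F., Kim, Y.-H. (2025) Structure of average distance minimizers in general dimensions. arXiv:2503.23256.

Paolini, E., Stepanov, E. (2004) Qualitative properties of maximum distance minimizers and average distance minimizers in $\R^n$. \emph{J. Math. Sci.} 122.

Santambrogio, F., Tilli, P. (2005) Blow-up of optimal sets in the irrigation problem. \emph{J. Geom. Anal.} 15.

Slep\v cev, D. (2014) Counterexample to regularity in average-distance problem. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 31.

\endgroup
\end{document}
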